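# Minimax error probabilities for pattern recognition with unknown variances in a high dimension low sample size context

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62H30, 62C20, 60F10

**Keywords:** Feature selection; High Dimension Low Sample Size; Large deviations; Minimax lower bound; Naive Bayes rule

## Abstract

We study how reliably two $d$-dimensional normal classes with a common unknown covariance matrix can be separated using $n=n_0+n_1$ training observations. The standardized squared distance between the means is at least $C_d$, and the largest eigenvalue of the correlation matrix is at most a fixed integer $b_0$. We assume comparable class sizes, $\log d=o(n)$, $n=o(d)$ and $d(1/n_0+1/n_1)/C_d\to v<\infty$. We find the exact minimax exponential rate of the probability that the conditional error exceeds a given attainable level. We also find the minimax exponent of the expected error, which changes form at an explicit value of $C_d/n$. For $v>0$, the naive Bayes rule and its feature selection versions FAIR and NACC miss the optimal rate at every such level, however many features they retain. A rule which uses $C_d$ to reweight the top-ranked features attains the optimal rate at all these levels simultaneously.

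## 1. Introduction

Suppose that a random vector $X$ comes from one of the classes $\mathcal C_k=N_d(\mu_k,\Sigma)$, $k=0,1$, and that $n_k$ labelled observations from $\mathcal C_k$ are available. In a high dimension low sample size (HDLSS) setting, $d$ is much larger than $n=n_0+n_1$. The naive Bayes rule then replaces $\Sigma$ in Fisher's rule by an estimate of $D=\operatorname{diag}\Sigma$.

Following Bickel and Levina [1], Fan and Fan [3] study this rule on the parameter space

$$
\Gamma=\Big\{\theta=(\mu_1,\mu_0,\Sigma):\ \alpha^TD^{-1}\alpha\ge C_d,\ \ \lambda_{\max}(R)\le b_0,\ \ \min_j\sigma_{jj}>0\Big\},
$$

where $\alpha=\mu_1-\mu_0$ and $R=D^{-1/2}\Sigma D^{-1/2}$. Tamatani, Koch and Naito [9] derive the rule from canonical correlations and identify two regimes. These are governed by the limit $v$ of $d(1/n_0+1/n_1)/C_d$. If $v=0$, their estimated eigenvector is HDLSS consistent. If $v>0$ and $\alpha^TD^{-1}\alpha=C_d$, its angle with the population eigenvector tends to $\phi=\arccos(1+v)^{-1/2}$. For balanced classes, the bounds in [3, 9] say that the error, conditional on the training data, is at most

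$$
1-\Phi\left(\frac12\sqrt{\frac{C_d}{(1+v)b_0}}\,\big(1+o_P(1)\big)\right).\tag{1}
$$

The term $o_P(1)$ does not say how often a training sample fails to deliver this accuracy. Since (1) tends to zero exponentially in $C_d$, rare training samples can determine the actual misclassification rate.

Known minimax results do not answer this question. Ndaoud [8] obtains the counterpart of (1) as the sharp minimax expected error for symmetric isotropic mixtures. Minsker, Ndaoud and Shen [7] allow an unknown anisotropic covariance matrix and find the rate up to constants in the exponent. They measure separation relative to $\lambda_{\max}(\Sigma)$, so their rule need not estimate individual variances. Huang and Gu [5] give clustering lower bounds which reflect the cost of unknown covariance matrices. In $\Gamma$, the signal is measured against $d$ separate unknown variances.

This paper determines the best possible reliability on $\Gamma$, for integer $b_0$ and under Conditions A–C below. For $0<t<1/(1+v)$ we show that

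$$
\inf_\delta\sup_{\theta\in\Gamma}P_\theta\left\{W(\delta,\theta)>1-\Phi\left(\frac12\sqrt{\{2t-(1+v)t^2\}\frac{C_d}{b_0}}\right)\right\}=(2t-t^2)^{n/2+o(n)},\tag{2}
$$

where $W$ is the conditional error and $\delta$ ranges over all rules. The naive Bayes rule attains (2) when $v=0$. When $v>0$ it does not, and neither does the feature selection in FAIR [3] or in NACC [9]. We construct a rule which attains (2) for all $t$ at once. From (2) we also obtain the minimax exponent of the expected error.

Several ingredients are borrowed. The left side of (2) is a minimax tail probability of the kind studied by Ma, Verchand and Samworth [6]. Error exponents limited by the training sample are familiar for finite alphabets; see Gutman [4]. The Gaussian prior on the means is the one used in [8]. Kantorovich's inequality is used in [1] to bound the cost of ignoring correlations, whereas we apply it to the estimated variances.

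Section 2 gives the setting. Section 3 states the lower bound, and Section 4 presents the rule which attains it. Section 5 treats the expected error, and Section 6 treats feature selection. Section 7 discusses the limitations of the results. All proofs are in the Appendix.

## 2. The naive Bayes rule and its error probability

### 2.1. The empirical setting

Let $\hat\mu_k$ be the sample means, and put $\hat\alpha=\hat\mu_1-\hat\mu_0$ and $\bar\mu=(\hat\mu_1+\hat\mu_0)/2$. Let $\hat D=\operatorname{diag}(\hat\sigma_{jj})$ be the diagonal of the pooled sample covariance matrix, which has $\nu=n-2$ degrees of freedom. The two ranking vectors of [9] are

$$
\hat p=\frac{\hat D^{-1/2}\hat\alpha}{\|\hat D^{-1/2}\hat\alpha\|},\qquad \hat b=\hat D^{-1}\hat\alpha .
$$

The naive Bayes rule and its bias-corrected version are

$$
\hat\delta_{NB}(X)=\hat b^T(X-\bar\mu),\qquad \hat\delta_{BC}(X)=\hat\delta_{NB}(X)+\beta,\qquad \beta=\frac d2\Big(\frac1{n_1}-\frac1{n_0}\Big).
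$$

A *rule* is any measurable function $\delta$ of $X$ and the training data. It assigns $X$ to $\mathcal C_1$ if $\delta(X)>0$, and to $\mathcal C_0$ otherwise. We write $W(\delta,\theta)$ for the larger of its two error probabilities, conditional on the training data.

### 2.2. Conditions and criteria

Put $\tau=1/n_0+1/n_1$ and $V=\tau d$. Limits are taken as $n\to\infty$, and $O(\cdot)$ has its usual meaning.

**Condition A.** The observations are independent and normal, $\theta\in\Gamma$, and $b_0$ is a fixed positive integer. The definition of $\Gamma$ allows singular $\Sigma$.

**Condition B.** The ratio $n_0/n_1$ is bounded away from $0$ and $\infty$, $\log d=o(n)$, and $n=o(d)$.

**Condition C.** $V/C_d\to v\in[0,\infty)$.

These conditions imply $C_d\to\infty$. The constant $v$ equals $\kappa\xi$ in the notation of [9, Theorem 2]. We put

$$
A=\frac{C_d}{b_0},\qquad \gamma_v=\frac1{1+v},\qquad \varepsilon_\gamma=1-\Phi\Big(\frac12\sqrt{\gamma A}\Big).
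$$

Then $\varepsilon_\gamma\le e^{-\gamma A/8}$ and $\log\varepsilon_\gamma\sim-\gamma A/8$. The bound (1) corresponds to the level $\gamma=\gamma_v$. We assess a rule by

$$
T(\delta,\gamma)=\sup_{\theta\in\Gamma}P_\theta\{W(\delta,\theta)>\varepsilon_\gamma\}\qquad\text{and}\qquad \mathcal R(\delta)=\sup_{\theta\in\Gamma}E_\theta W(\delta,\theta).
$$

## 3. A lower bound for all rules

For $0<\gamma<\gamma_v$, let $t=t(\gamma)$ be the solution in $(0,\gamma_v)$ of $2t-(1+v)t^2=\gamma$, and define

$$
r_v(\gamma)=2t-t^2=\gamma+vt^2 .
$$

Put $r_v(\gamma)=1$ for $\gamma\ge\gamma_v$. Note that $r_0(\gamma)=\gamma$ for $\gamma\le1$.

**Theorem 1.** *Assume Conditions A–C. If $0<\gamma<\gamma_v$, then*

$$
\liminf\ \frac2n\log\inf_\delta T(\delta,\gamma)\ \ge\ \log r_v(\gamma).
$$

*If $\gamma>\gamma_v$, then $\liminf\inf_\delta T(\delta,\gamma)\ge1/3$.*

The second statement shows that no rule improves the constant in (1). The first limits how reliably any smaller constant can be achieved.

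The least favourable parameters combine two difficulties. A fraction $vt/(1-t)$ of the signal is spread over almost all features, so that its direction is hard to estimate. The rest lies in two features, whose inverse variances are $2-t$ and $t$ in an unknown order. With probability about $(2t-t^2)^{n/2}$, the training sample does not reveal the order. When $b_0>1$, every feature is repeated $b_0$ times.

## 4. Feature weighting

Put $\hat a_j=\hat\alpha_j^2/\hat\sigma_{jj}$, $\hat a=\sum_j\hat a_j$ and $\eta=\max(n^{-1/4},C_d^{-1/8})$. The optimal rule is computed in three steps.

*Step 1.* Find the top-ranked features $J=\{j:|\hat p_j|>\eta^2\}$.

*Step 2.* Calculate

$$
\hat x=\Big(\sum_{j\notin J}\hat a_j-V\Big)_+,\qquad \hat y=\sum_{j\in J}\hat a_j,\qquad \hat w=\frac{\hat x}{\hat x+V},\qquad \hat C=\max(C_d,\eta\hat a),
$$

$$
\hat\lambda=(2-\hat w)\,\frac{(\hat C-\hat x)_+}{\hat y+\eta\hat C}.
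$$

*Step 3.* Classify $X$ with

$$
\hat\delta_*(X)=\sum_{j\notin J}\hat b_j(X_j-\bar\mu_j)+\hat\lambda\sum_{j\in J}\hat b_j(X_j-\bar\mu_j)+\beta .
$$

The statistic $\hat x$ estimates the signal in the weak features. It is very reliable, because it averages over many variances. Hence $(\hat C-\hat x)_+$ is a reliable lower bound for the signal in $J$, even when the variances in $J$ are badly estimated. The weight $\hat\lambda$ rescales the features in $J$ to this bound and multiplies them by $2-\hat w$.

**Theorem 2.** *Assume Conditions A–C. For every $\gamma\in(0,\gamma_v)$,*

$$
\limsup\ \frac2n\log T(\hat\delta_*,\gamma)\ \le\ \log r_v(\gamma).
$$

*If $v=0$, the same holds for $\hat\delta_{NB}$ and $\hat\delta_{BC}$.*

Theorems 1 and 2 prove (2). The rule $\hat\delta_*$ does not depend on $\gamma$ or $b_0$.

For $v>0$ the function $r_v$ jumps at $\gamma_v$. In terms of the angle $\phi$ of [9],

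$$
\lim_{\gamma\uparrow\gamma_v}r_v(\gamma)=1-\Big(\frac v{1+v}\Big)^2=1-\sin^4\phi .
$$

So $\hat\delta_*$ reaches every level below $\gamma_v$, however close, outside an event of probability $(1-\sin^4\phi)^{n/2+o(n)}$.

## 5. Asymptotics for the expected error

Put $c_n=C_d/(4b_0n)$, and for $c>0$ define

$$
\Psi_v(c)=\min_{\gamma>0}\{c\gamma-\log r_v(\gamma)\}.
$$

The minimum is attained in $(0,\gamma_v]$, and $\Psi_v$ is concave and continuous. In particular, $\Psi_0(c)=c$ for $c\le1$ and $\Psi_0(c)=1+\log c$ for $c\ge1$. Since $t^2\le\gamma$, we have $\gamma\le r_v(\gamma)\le(1+v)\gamma$ on $(0,\gamma_v]$. Therefore

$$
\Psi_0(c\gamma_v)\le\Psi_v(c)\le\min\{c\gamma_v,\Psi_0(c)\}.\tag{3}
$$

**Theorem 3.** *Assume Conditions A–C. Then*

$$
-\log\inf_\delta\mathcal R(\delta)\sim\frac n2\,\Psi_v(c_n).
$$

*This exponent is attained by $\hat\delta_*$ if $c_n$ is bounded. It is attained by $\hat\delta_{BC}$ if $v=0$ or $c_n\to\infty$.*

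The exponent suggested by (1) is $\gamma_vA/8=(n/2)c_n\gamma_v$. Since $\gamma_v-\gamma=\gamma_v\{1-(1+v)t\}^2$, we have $\Psi_v(c)=c\gamma_v$ exactly when

$$
c\le c^*(v)=\inf_{0<t<\gamma_v}\frac{-(1+v)\log(2t-t^2)}{\{1-(1+v)t\}^2}.
$$

Above this critical value, no rule achieves the exponent of (1) in expectation.

For $v=0$ the critical value is $c^*(0)=1$. For $v>0$ the infimum is attained at an interior point, so the slope of $\Psi_v$ jumps at $c^*(v)$. For example, $v=1$ is the case $\phi=45^\circ$ simulated in [9]. There $c^*(1)\approx5.16$, and the slope drops from $1/2$ to about $0.21$.

If $C_d/n\to\infty$, then (3) shows that the exponent is asymptotic to $(n/2)\log(C_d/n)$. The lower bound in this case has a finite-sample form.

**Proposition 4.** *Assume Condition A, and put $N=n+1$. If $d\ge2b_0$ and $A\ge4N$, then every rule satisfies*

$$
\mathcal R(\delta)\ge\frac12e^{-\sqrt N}\Big(\frac{4N}{eA}\Big)^{N/2}.
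$$

For $C_d=d=1000$, $b_0=4$ and $n=10$, this bound is about $5\times10^{-9}$, whereas $\varepsilon_1$ is about $10^{-15}$.

## 6. Relation to feature selection

Let $\mathcal S$ be the class of rules

$$
\delta(X)=\sum_{j\in\hat S}\hat b_jX_j+\hat\beta ,
$$

where $\hat S$ consists of the $\hat m\ge1$ features with the largest $|\hat p_j|$, or with the largest $|\hat b_j|$. Ties may be broken in any way. The number $\hat m$ and the intercept $\hat\beta$ may be arbitrary functions of the training data, $C_d$ and $b_0$. The class contains $\hat\delta_{NB}$ and $\hat\delta_{BC}$, as well as FAIR and NACC in the form given in [9, Section 7].

**Theorem 5.** *Assume Conditions A–C with $v>0$.*

*(i) For every $\gamma\in(0,\gamma_v)$,*

$$
\liminf\ \frac2n\log\inf_{\delta\in\mathcal S}T(\delta,\gamma)\ >\ \log r_v(\gamma).
$$

*Moreover, the left side tends to $0$ as $\gamma\uparrow\gamma_v$.*

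*(ii) If $c_n\to c\in(0,\infty)$, then*

$$
\limsup\ \Big\{-\frac2n\log\inf_{\delta\in\mathcal S}\mathcal R(\delta)\Big\}<\Psi_v(c).
$$

Thus $\mathcal S$ contains a rule which attains (2) if and only if $v=0$. This is the condition $d=o(nC_d)$ under which [9] proves HDLSS consistency. In the other regime, $\hat\delta_*$ improves on every rule in $\mathcal S$ by a factor exponential in $n$, in the worst-case senses of (i) and (ii).

## 7. Discussion

The constant in (1) cannot be improved. The reliability with which it is approached can be improved exactly when $v>0$, and (2) gives the extent of the improvement. The ranking vector $\hat p$ of [9] is adequate for this purpose, provided it is used to weight features rather than to discard them.

The results have several limitations. The upper bounds hold for every real $b_0\ge1$. For non-integer $b_0$ the lower bounds apply with $\lfloor b_0\rfloor$ in place of $b_0$, and we have not determined the exact rates. The rule $\hat\delta_*$ uses $C_d$, and we do not know whether this is necessary. The case $V/C_d\to\infty$ is not treated. Finally, $\eta$ was chosen to simplify the proof, and we make no claim about the performance of $\hat\delta_*$ in small samples.

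## Appendix

### A.1. The least favourable parameters

We use one formula repeatedly. Let $P=N(p,\operatorname{diag}\sigma_j^2)$ and $Q=N(q,\operatorname{diag}\kappa_j\sigma_j^2)$, and put $g_j=(q_j-p_j)/\sigma_j$. Under $Q$, the variable $\log(dQ/dP)$ has

$$
\text{mean }\ \frac12\sum_j(g_j^2+\kappa_j-1-\log\kappa_j),\qquad\text{variance }\ \sum_j\Big\{\kappa_jg_j^2+\frac12(\kappa_j-1)^2\Big\}.\tag{4}
$$

Put $m=\lfloor d/b_0\rfloor-2$. Take a model with $m+2$ independent coordinates, and repeat each coordinate $b_0$ times. Let the remaining features, fewer than $b_0$, be independent $N(0,1)$ variables in both classes. The resulting parameter lies in $\Gamma$ whenever the standardized squared distance in the $(m+2)$-dimensional model is at least $A$.

The remaining features cancel from all likelihood ratios below, and they only add variance to a linear rule. We therefore suppress them and work with $m+2$ coordinates. Note that $m\tau/A\to v$.

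Fix $\pi_1,\pi_2>0$, $y>0$ and $x\ge0$ with $x+y>1$. We take $x=0$ if $v=0$, and $x>0$ if $v>0$. Two random parameters $\theta_1$ and $\theta_0$ are defined as follows.

- On coordinates 1 and 2, $\mu_1=-\mu_0=(h/2,h/2)^T$, where $h^2(\pi_1+\pi_2)=yA$. The variances are $(1/\pi_1,1/\pi_2)$ under $\theta_1$ and $(1/\pi_2,1/\pi_1)$ under $\theta_0$.
- On the set $B$ of the other $m$ coordinates, the variances are one, $\mu_{1,B}=(n_0/n)\alpha_B$ and $\mu_{0,B}=-(n_1/n)\alpha_B$. Here $\alpha_B\sim N(0,(xA/m)I)$.

By the law of large numbers, $\theta_0,\theta_1\in\Gamma$ with probability tending to one.

Let $\mathbb P_k$ be the joint law of $\alpha_B$ and the training data under $\theta_k$. Let $\mathbb Q$ be the same law, but with variance one on coordinates 1 and 2. The vector $\hat\alpha_B\sim N(\alpha_B,\tau I)$ is sufficient for $\alpha_B$. Hence, under $\mathbb Q$,

$$
\alpha_B\mid\text{data}\sim N(w_n\hat\alpha_B,\,w_n\tau I),\qquad w_n=\frac{xA}{xA+m\tau}\to w,\qquad \frac{\|\hat\alpha_B\|^2}A\xrightarrow{p}x+v,\tag{5}
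$$

where $w=x/(x+v)$ if $v>0$, and $w=0$ if $v=0$.

**Lemma 6.** *Put $\rho=\pi_1\pi_2e^{2-\pi_1-\pi_2}$ and $E_k=\{W(\delta,\theta_k)>\varepsilon_\gamma\}$. Suppose that $\mathbb Q(E_0\cup E_1)\ge1/3-o(1)$ uniformly over a class of rules. Then $T(\delta,\gamma)\ge\rho^{n/2}e^{-o(n)}$ uniformly over that class. If $\pi_1=\pi_2=1$, then $T(\delta,\gamma)\ge1/3-o(1)$.*

**Proof.** For one of $k=0,1$ we have $\mathbb Q(E_k)\ge1/6-o(1)$. By (4), $\log(d\mathbb Q/d\mathbb P_k)$ has mean $(n/2)\log(1/\rho)$ and variance $O(n)$ under $\mathbb Q$. So it exceeds its mean by more than $n^{2/3}$ with $\mathbb Q$-probability $o(1)$. Therefore

$$
T(\delta,\gamma)\ge\mathbb P_k\big(E_k\cap\{\theta_k\in\Gamma\}\big)\ge\rho^{n/2}e^{-n^{2/3}}\{1/6-o(1)\}.
$$

If $\pi_1=\pi_2=1$, then $\mathbb P_0=\mathbb P_1=\mathbb Q$ and $E_0=E_1$, which gives the last statement. $\square$

### A.2. Proof of Theorem 1

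Fix $r\in(0,1]$, and take $\pi_1=1+\sqrt{1-r}$ and $\pi_2=1-\sqrt{1-r}$. Then $\pi_1+\pi_2=2$ and $\rho=\pi_1\pi_2=r$. We first show that the hypothesis of Lemma 6 holds for the class of all rules whenever

$$
\gamma>\gamma_0:=ry+wx.\tag{6}
$$

Let $P_k$ be the law of a new observation from $\mathcal C_k$ under $\theta_k$. We define three further laws $Q$, $Q_0$ and $Q_1$, each with independent coordinates. On coordinates 1 and 2, all three equal

$$
N(q,I_2),\qquad q=\frac h4(\pi_1-\pi_2,\ \pi_2-\pi_1)^T.\tag{7}
$$

On $B$ they are

$$
\begin{aligned}
Q&:\ N\Big(\frac{n_0-n_1}{2n}w_n\hat\alpha_B,\ I\Big),\\
Q_1&:\ N\Big(\mu_{1,B}-\tfrac12w_n\hat\alpha_B,\ \{1-(n_0/n)^2w_n\tau\}I\Big),\\
Q_0&:\ N\Big(\mu_{0,B}+\tfrac12w_n\hat\alpha_B,\ \{1-(n_1/n)^2w_n\tau\}I\Big).
\end{aligned}
$$

The law $Q$ depends on the training data only. By (5), it is the posterior average of $Q_1$, and also the posterior average of $Q_0$.

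Apply (4) to the pair $P_k,Q_k$. Coordinates 1 and 2 contribute

$$
\frac{h^2}4(\pi_1\pi_2^2+\pi_2\pi_1^2)=\frac{ryA}4
$$

to $\sum g_j^2$, and $B$ contributes $w_n^2\|\hat\alpha_B\|^2/4$. The terms that involve only the $\kappa_j$ total $O(1+m\tau^2)=o(A)$. Since $w^2(x+v)=wx$, the variable $Z_k=\log(dQ_k/dP_k)$ has mean $\gamma_0A/8+o_P(A)$ and variance $O_P(A)$ under $Q_k$.

Choose $\gamma_1\in(\gamma_0,\gamma)$. By Chebyshev's inequality, with $\mathbb Q$-probability tending to one,

$$
Q_k(Z_k>\gamma_1A/8)\le1/8,\qquad k=0,1.\tag{8}
$$

Now fix a rule, and put $H_1=\{\delta\le0\}$ and $H_0=\{\delta>0\}$. For each training sample there is a $k$ with $Q(H_k)\ge1/2$. Since $Q$ is the posterior average of $Q_k$, the event $Q_k(H_k)\ge1/4$ has posterior probability at least $1/3$. On this event and (8),

$$
W(\delta,\theta_k)\ge P_k(H_k)\ge\tfrac18e^{-\gamma_1A/8}>\varepsilon_\gamma
$$

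for large $n$. This proves the claim.

Let $0<\gamma'<\gamma<\gamma_v$ and $t=t(\gamma')$. Choose $r=2t-t^2$ and $x=vt/(1-t)<1$. If $v>0$, then $w=t$. In all cases,

$$
r(1-x)+wx=r-vt^2=\gamma'.\tag{9}
$$

So (6) holds for $y$ slightly larger than $1-x$. Lemma 6 gives $\inf_\delta T(\delta,\gamma)\ge r_v(\gamma')^{n/2}e^{-o(n)}$. Letting $\gamma'\uparrow\gamma$ proves the first statement.

For $\gamma>\gamma_v$, take $r=1$. If $v>0$, take $x=1$ and $y$ small. If $v=0$, take $x=0$ and $y$ slightly larger than one. In both cases (6) holds, and the last part of Lemma 6 applies. $\square$

### A.3. Tools for the upper bounds

The rules $\hat\delta_*$, $\hat\delta_{NB}$ and $\hat\delta_{BC}$ are invariant under rescaling of the features. For the upper bounds we may thus assume $D=I$. Write

$$
S=\hat D=\operatorname{diag}(s_j),\qquad e_k=\hat\mu_k-\mu_k,\qquad \xi=e_1-e_0,\qquad a=\|\alpha\|^2\ge C_d .
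$$

The matrix $S$ is independent of $(e_0,e_1)$, and $\nu s_j\sim\chi^2_\nu$. Chernoff's bound gives

$$
P(s_j\le s)\le(se^{1-s})^{\nu/2}\quad(s\le1),\qquad P(s_j\ge s)\le(se^{1-s})^{\nu/2}\quad(s\ge1).\tag{10}
$$

If $f$ is a $\Lambda$-Lipschitz function of a standard normal vector, then [2, Theorems 3.20 and 5.6]

$$
\operatorname{Var}f\le\Lambda^2,\qquad P\big(|f-Ef|>\Lambda\sqrt{2z}\big)\le2e^{-z}.\tag{11}
$$

For $f\ge0$, the first inequality allows us to replace $Ef$ by $(Ef^2)^{1/2}$ at an extra cost $\Lambda$.

We may write $e_k=n_k^{-1/2}R^{1/2}Z$ for a standard normal vector $Z$, and this map is $\sqrt{b_0/n_k}$-Lipschitz. Similarly, $\sqrt{\nu s_j}$ is the norm of row $j$ of $R^{1/2}Z'$, where $Z'$ is a $d\times\nu$ standard normal matrix. So the vector $(\sqrt{s_j})_{j\le d}$ is a $\sqrt{b_0/\nu}$-Lipschitz function of $Z'$.

Put $\hat r=4s_{\min}s_{\max}/(s_{\min}+s_{\max})^2$. Kantorovich's inequality states that, for every vector $g$,

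$$
(g^TS^{-1}g)^2\ge\hat r\,\|g\|^2\,g^TS^{-2}g.\tag{12}
$$

It follows by expanding $\sum_jg_j^2(s_j^{-1}-s_{\max}^{-1})(s_{\min}^{-1}-s_j^{-1})\ge0$ and using the arithmetic–geometric mean inequality.

**Lemma 7.** *For every correlation matrix $R$ and every $r\in(0,1)$, we have $P(\hat r<r)\le d^2r^{\nu/2}$.*

**Proof.** Choose $\kappa>1$ with $4\kappa/(1+\kappa)^2=r$. If $\hat r<r$, then $s_j>\kappa s_l$ for some $j\ne l$. Let $U_1,U_2$ be jointly normal, with mean zero, variance one and correlation $\varrho=R_{jl}$. For $\zeta=(\kappa-1)/(2\kappa)$,

$$
Ee^{\zeta(U_1^2-\kappa U_2^2)/2}=\{(1-\zeta)(1+\kappa\zeta)+\kappa\zeta^2\varrho^2\}^{-1/2}\le r^{1/2}.
$$

The variable $\nu(s_j-\kappa s_l)$ is a sum of $\nu$ independent copies of $U_1^2-\kappa U_2^2$. Markov's inequality and a union bound finish the proof. $\square$

The next inequality is the reason why one weight works at all levels.

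**Lemma 8.** *Let $x,y\ge0$, $V>0$ and $w=x/(x+V)$. For $t\in(0,1]$ and $r=2t-t^2$,*

$$
\frac{\{x+(2-w)y\}^2}{x+V+(2-w)^2y/r}\ \ge\ (x+y)r-Vt^2 .
$$

**Proof.** Write the left side as $F^2/G$. It is at least $2\zeta F-\zeta^2G$ for every $\zeta$. With $\zeta=r/(2-w)$, this lower bound equals

$$
ry+(x+V)\{w^2-(\zeta-w)^2\}.
$$

Now $\zeta-w=(t-w)(2-t-w)/(2-w)$, so $|\zeta-w|\le|t-w|$. The bound is therefore at least $ry+(x+V)(2tw-t^2)$, which equals $(x+y)r-Vt^2$. $\square$

### A.4. Proof of Theorem 2

Fix $\gamma'\in(\gamma,\gamma_v)$, and put $t=t(\gamma')$ and $r=r_v(\gamma')$. The constants below may depend on $r$ and on the constants in Conditions A–C, but not on $\theta$.

*The good event.* Use Lemma 7, (10), and (11) with $z=n\log(1/r)$. Recall that $d/n=O(C_d)$ and $\log d=o(n)$. For a large constant $K$, the following bounds hold outside an event of probability $r^{n/2}e^{o(n)}$:

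$$
\hat r\ge r,\qquad K^{-1}\le s_j\le K,\qquad |e_{kj}|\le K\qquad\text{for all }j,k,\tag{13}
$$

$$
|\alpha^Te_k|+\big|\|e_k\|^2-d/n_k\big|+\big|\|\xi\|^2-V\big|=O(\sqrt a).\tag{14}
$$

We need one more bound. Condition on $\hat\alpha$, and put

$$
I_0=\{j:\hat\alpha_j^2\le K^2\eta^4\|\hat\alpha\|^2\},\qquad f^2=\sum_{j\in I_0}\hat\alpha_j^2(\sqrt{s_j}-1)^2 .
$$

The function $f\ge0$ has Lipschitz constant $K\eta^2\|\hat\alpha\|\sqrt{b_0/\nu}$. Also $Ef^2\le2\|\hat\alpha\|^2/\nu$, since $|\sqrt s-1|\le|s-1|$. Because $\eta^4\ge1/n$, (11) gives

$$
f=O(\eta^2\|\hat\alpha\|)\tag{15}
$$

outside an event of probability $2r^n$. From now on we assume (13)–(15), and the argument is deterministic.

*Approximations.* By (13) and (14), both $\|\hat\alpha\|^2$ and $\hat a$ are of exact order $a$. So for large $n$ we have $C_d\le\hat C\le a$ and $a=O(\hat C/\eta)$.

Let $J^c$ be the complement of $J$. A vector with a set as subscript has its other entries set to zero. For $j\in J^c$ we have $\hat\alpha_j^2\le K\eta^4\hat a\le K^2\eta^4\|\hat\alpha\|^2$, so $J^c\subset I_0$. Also $|J|\le\eta^{-4}\le\eta^4C_d$. Thus (13) and (15) give

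$$
\|S^{-1}\hat\alpha_{J^c}-\hat\alpha_{J^c}\|=O(\eta^2\sqrt a),\qquad \|e_{k,J}\|=O(\eta^2\sqrt a).\tag{16}
$$

Write $\doteq$ for equality up to $O(\eta\hat C)$. This tolerance covers errors of order $\eta^2a$, and also of order $\sqrt a\le\eta^4a$. Put

$$
x=\|\alpha_{J^c}\|^2,\qquad y=\|\alpha_J\|^2=a-x,\qquad M_1=\alpha_J^TS^{-1}\alpha_J,\qquad M_2=\alpha_J^TS^{-2}\alpha_J .
$$

By (14) and (16), $\alpha_{J^c}^Te_k=\alpha^Te_k-\alpha_J^Te_{k,J}\doteq0$. Hence

$$
\sum_{j\notin J}\hat a_j\doteq\|\hat\alpha_{J^c}\|^2\doteq x+V,\qquad \hat x\doteq x,\qquad \hat y\doteq M_1 .
$$

Put $y_0=(\hat C-\hat x)_+$. Since $\hat C\le a$ and $y\le KM_1$,

$$
y_0\le y+O(\eta\hat C)\le K\hat y+O(\eta\hat C).
$$

It follows that $\hat\lambda=O(1)$ and $\hat\lambda M_1\doteq(2-\hat w)y_0$.

If $y>0$, then (12) and $M_1\le Ky$ give

$$
\hat\lambda^2M_2\le\frac{(\hat\lambda M_1)^2}{ry}\le\frac{\hat\lambda M_1}{ry}\big\{(2-\hat w)y+O(\eta\hat C)\big\}\le\frac{(2-\hat w)^2y_0}r+O(\eta\hat C).\tag{17}
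$$

If $y=0$, then $M_2=0$ and the final bound is trivial.

*The conditional error.* We have $\hat\delta_*(X)=u^T(X-\bar\mu)+\beta$, where $u=S^{-1}(\hat\alpha_{J^c}+\hat\lambda\hat\alpha_J)$. By (16), $u$ differs from $\alpha_{J^c}+\hat\lambda S^{-1}\alpha_J+\xi$ by a vector of norm $O(\eta^2\sqrt a)$. Therefore

$$
u^T\alpha\doteq x+\hat\lambda M_1,\qquad u^T(e_0+e_1)\doteq\|e_1\|^2-\|e_0\|^2\doteq2\beta,\qquad \|u\|^2\doteq x+V+\hat\lambda^2M_2 .
$$

Put

$$
F=\hat x+(2-\hat w)y_0,\qquad G=\hat x+V+(2-\hat w)^2y_0/r .
$$

Both are at least $\hat x+y_0\ge\hat C$. Since $\mu_1-\bar\mu=(\alpha-e_0-e_1)/2$ and $\mu_0-\bar\mu=-(\alpha+e_0+e_1)/2$, both $\hat\delta_*(\mu_1)$ and $-\hat\delta_*(\mu_0)$ equal $\frac12F\{1+O(\eta)\}$. By (17), the conditional variance of $\hat\delta_*(X)$ satisfies

$$
u^TRu\le b_0\|u\|^2\le b_0G\{1+O(\eta)\}.
$$

Lemma 8, applied to $\hat x$ and $y_0$, gives

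$$
F^2/G\ge C_dr-Vt^2=C_d\{\gamma'+o(1)\}.
$$

Thus $W(\hat\delta_*,\theta)\le\varepsilon_\gamma$ on the good event for large $n$, uniformly over $\Gamma$. Letting $\gamma'\downarrow\gamma$ proves the first statement.

*The case $v=0$.* Here (14) gives $\|e_k\|=o(\sqrt a)$, and $\beta=o(a)$. For $\delta=\hat\delta_{NB}$ or $\hat\delta_{BC}$, both $\delta(\mu_1)$ and $-\delta(\mu_0)$ equal $\frac12\alpha^TS^{-1}\alpha\{1+o(1)\}$. Also $\|\hat b\|^2=\alpha^TS^{-2}\alpha\{1+o(1)\}$. By (12), $(\alpha^TS^{-1}\alpha)^2/\alpha^TS^{-2}\alpha\ge rC_d=\gamma'C_d$, and we conclude as before. $\square$

### A.5. Proof of Proposition 4

Use the construction of Section A.1 with $x=0$, $y=1$, $r=4N/A$ and $\pi_{1,2}=1\pm\sqrt{1-r}$. Both parameters are then deterministic and lie in $\Gamma$.

Let $\tilde P_k$ be the joint law, under $\theta_k$, of the training data and a new observation from $\mathcal C_k$. Let $\tilde Q$ be the law under which the training data follow $\mathbb Q$ and the new observation independently follows $Q$ from Section A.2.

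By (7) and $\pi_1+\pi_2=2$, the density of $\tilde Q$ is proportional to the geometric mean of the densities of $\tilde P_0$ and $\tilde P_1$. So the variables $Z_k=\log(d\tilde Q/d\tilde P_k)$ have a constant sum. By (4), under $\tilde Q$ each has mean and variance

$$
\frac N2\log\frac1r+\frac{rA}8=\frac N2\log\frac{eA}{4N}=:K_0,\qquad N(1-r)+\frac{r^2A}4=N .
$$

Hence $\max(Z_0,Z_1)=K_0+|Z_1-K_0|$. By Jensen's inequality,

$$
2\mathcal R(\delta)\ge\int\min(d\tilde P_0,d\tilde P_1)=E_{\tilde Q}\,e^{-K_0-|Z_1-K_0|}\ge e^{-K_0-\sqrt N}.\qquad\square
$$

### A.6. Proof of Theorem 3

By passing to subsequences, we may assume that $c_n\to c\in[0,\infty]$.

*Case $c<\infty$.* For every rule and every $\gamma$,

$$
\mathcal R(\delta)\ge\varepsilon_\gamma T(\delta,\gamma).\tag{18}
$$

For $0=g_0<g_1<\dots<g_I<\gamma_v$, sorting the values of $W$ by level gives

$$
\mathcal R(\delta)\le e^{-g_IA/8}+\sum_{i=1}^Ie^{-g_{i-1}A/8}\,T(\delta,g_i).\tag{19}
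$$

Suppose that $c>0$, so that $A/8\sim cn/2$. Theorem 1 and (18) show that the exponent of every rule is at most $(n/2)\{\Psi_v(c)+o(1)\}$. Next, choose the $g_i$ so that all gaps, including $\gamma_v-g_I$, are at most $\epsilon$. By (19), each rule covered by Theorem 2 has exponent at least $(n/2)\{\Psi_v(c)-c\epsilon-o(1)\}$. Let $\epsilon\to0$.

Suppose that $c=0$. By (3), $(n/2)\Psi_v(c_n)=\gamma_vA/8$ for large $n$. The lower bound on $\mathcal R$ follows from (18) and Theorem 1 with $\gamma\downarrow\gamma_v$. For the upper bound, use (19) with $I=1$ and $g_1\uparrow\gamma_v$. The term $T(\delta,g_1)$ is exponentially small in $n$, and is negligible because $A=o(n)$.

*Case $c=\infty$.* Put $L=C_d/n$, $\ell=\log L$ and $z=n\ell$. By (3), the claimed exponent is asymptotic to $z/2$. Proposition 4 gives the lower bound on $\mathcal R$. It remains to bound $\mathcal R(\hat\delta_{BC})$ from above.

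Fix $\epsilon\in(0,1)$ and put $H=L^{1-\epsilon}$. By (10) and $\log d=o(z)$,

$$
H^{-1}\le s_j\le4\ell\quad\text{for all }j\tag{20}
$$

outside an event of probability $\exp\{-(1-\epsilon-o(1))z/2\}$. Each use of (11) below removes a further event of probability at most $2e^{-z}$.

We first control $\operatorname{tr}S^{-1}$. Consider

$$
f_1=\sum_j\min(s_j^{-1},4),\qquad f_2=\Big\{\sum_j(3/4-\sqrt{s_j})_+^2\Big\}^{1/2}.
$$

Their Lipschitz constants are $16\sqrt{b_0d/\nu}$ and $\sqrt{b_0/\nu}$. The inequality $|\min(s^{-1},4)-2+s|\le4(s-1)^2$ gives $Ef_1=d+O(d/n)$. By (10), $Ef_2^2\le dP(s_1<9/16)\to0$. So (11) gives

$$
f_1=d+O(d/n+\sqrt{d\ell}),\qquad f_2^2=O(\ell).
$$

At most $16f_2^2$ of the $s_j$ are below $1/4$. Together with (20), this yields

$$
\operatorname{tr}S^{-1}=d+O\big(d/n+\sqrt{d\ell}+H\ell\big)=d+o(nC_d/\ell).\tag{21}
$$

To check the last step, note that $nC_d=n^2L$ and $d=O(n^2L)$. This handles the terms $\sqrt{d\ell}$ and $H\ell$. For the term $d/n$, the ratio $d\ell/(n^3L)$ is $O(n^{-1}\log d)$ if $L\le d$, and is at most $n^{-3}\log d$ if $L>d$.

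Now condition on $S$, and put $M=\alpha^TS^{-1}\alpha\ge C_d/(4\ell)$. The function $\|S^{-1/2}e_k\|$ has Lipschitz constant $\sqrt{b_0H/n_k}$ and second moment $\operatorname{tr}S^{-1}/n_k$. The variable $\alpha^TS^{-1}e_k$ is normal with variance at most $b_0HM/n_k$. Since $H\le C_dL^{-\epsilon}$, (11) and (21) give

$$
e_k^TS^{-1}e_k=\frac d{n_k}+o(C_d/\ell)+O\big(\sqrt{C_dH\ell}+H\ell\big)=\frac d{n_k}+o(M),
$$

$$
\alpha^TS^{-1}e_k=O(\sqrt{HM\ell})=o(M).
$$

Therefore

$$
\hat\delta_{BC}(\mu_1)=\tfrac12\big(M-2\alpha^TS^{-1}e_0+e_0^TS^{-1}e_0-e_1^TS^{-1}e_1\big)+\beta=\tfrac12M\{1+o(1)\},
$$

and the same holds for $-\hat\delta_{BC}(\mu_0)$. Moreover,

$$
\hat b^TR\hat b\le b_0H\,\hat\alpha^TS^{-1}\hat\alpha=O\{H(M+C_d)\}=O(H\ell M).
$$

So $-\log W(\hat\delta_{BC},\theta)$ is at least a positive constant times $M/(H\ell)\ge nL^\epsilon/(4\ell^2)$. This exceeds $z$ for large $n$. Hence $\mathcal R(\hat\delta_{BC})\le\exp\{-(1-\epsilon-o(1))z/2\}$, and we let $\epsilon\to0$. $\square$

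### A.7. Proof of Theorem 5

Use the construction of Section A.1, and put $\bar\pi=(\pi_1+\pi_2)/2$ and

$$
\gamma_{\mathcal S}=\max\left\{\frac{y\pi_1\pi_2}{\bar\pi^2},\ \frac{(x+y/\bar\pi)^2}{x+v+y/(\pi_1\pi_2)}\right\}.
$$

We first show that

$$
\inf_{\delta\in\mathcal S}T(\delta,\gamma)\ge\rho^{n/2}e^{-o(n)}\qquad\text{whenever }\gamma>\gamma_{\mathcal S}.\tag{22}
$$

Under $\mathbb Q$ and Conditions B and C with $v>0$,

$$
\max_j|\hat\sigma_{jj}-1|=o_P(1),\qquad \max_{j>2}|\hat\alpha_j|=o_P(1),\qquad \hat\alpha_1,\hat\alpha_2=h\{1+o_P(1)\},
$$

and $h\to\infty$. So, with probability tending to one, the copies of coordinates 1 and 2 come first in both rankings.

Up to the factor $b_0$, a rule in $\mathcal S$ is linear in the $m+2$ coordinates, with coefficients $u_j=\chi_j\hat\alpha_j/\hat\sigma_{jj}$. Here $\chi_j$ is the selected fraction of the copies of coordinate $j$. Almost surely, all but at most one of the $\chi_j$ equal $0$ or $1$.

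Let $\Sigma_k$ be the covariance matrix of $\theta_k$. Whatever the intercept,

$$
W(\delta,\theta_k)\ge1-\Phi\Big(\frac{|u^T\alpha|}{2\sqrt{u^T\Sigma_ku}}\Big).
$$

Averaging over $k$ gives

$$
\max_ku^T\Sigma_ku\ge\frac{\bar\pi}{\pi_1\pi_2}(u_1^2+u_2^2)+\|u_B\|^2 .
$$

Put $Y=(u^T\alpha)^2/(A\max_ku^T\Sigma_ku)$, and recall that $2h^2=yA/\bar\pi$. There are two cases.

If $u_B=0$, the Cauchy–Schwarz inequality gives $Y\le y\pi_1\pi_2/\bar\pi^2$.

Otherwise $\chi_1=\chi_2=1$. Put $q=\|u_B\|^2/A$, so that $q\le x+v+o_P(1)$ and $u_B^T\hat\alpha_B=A\{q+o_P(1)\}$. By (5), $u_B^T\alpha_B=A\{wq+o_P(1)\}$. Hence

$$
Y\le\frac{(y/\bar\pi+wq)^2}{y/(\pi_1\pi_2)+q}+o_P(1).
$$

The fraction is convex in $q$. Its values at $q=0$ and $q=x+v$ are the two terms in $\gamma_{\mathcal S}$.

In both cases $Y\le\gamma_{\mathcal S}+o_P(1)$, uniformly over $\mathcal S$. Lemma 6 now gives (22). By continuity of $\gamma_{\mathcal S}$ in $y$, (22) also holds when $x+y=1$. We apply it with two choices of parameters.

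*First choice.* For $\gamma\in(0,\gamma_v)$ and $t=t(\gamma)$, take $r=2t-t^2$, $\pi_{1,2}=1\pm\sqrt{1-r}$, $x=vt/(1-t)$ and $y=1-x$. Then $\rho=r_v(\gamma)$. By (9), $\gamma=ry+x^2/(x+v)$, so $ry<\gamma$. Since $x/(x+v)=t\ne r$, the Cauchy–Schwarz inequality

$$
(x+y)^2<\Big(\frac{x^2}{x+v}+ry\Big)\Big(x+v+\frac yr\Big)
$$

is strict. Hence $\gamma_{\mathcal S}<\gamma$. This inequality survives a small increase of $r$ with $x$ and $y$ fixed, and then $\rho>r_v(\gamma)$. By (22), the first statement of (i) follows.

*Second choice.* Take $y=\gamma_v/2$, $x=1-y$ and $\pi_1=\pi_2=1+\epsilon$. As $\epsilon\downarrow0$,

$$
\gamma_{\mathcal S}=\gamma_v-\frac{2yv}{(1+v)^2}\,\epsilon+O(\epsilon^2),\qquad \log\rho=O(\epsilon^2).
$$

Thus $\gamma_{\mathcal S}<\gamma_v$ is compatible with $\rho$ arbitrarily close to one. This proves the second statement of (i).

Finally, (18) and (22) show that the left side of (ii) is at most $c\gamma_{\mathcal S}-\log\rho$. If the minimum defining $\Psi_v(c)$ is attained at some $\gamma<\gamma_v$, the first choice makes this bound smaller than $\Psi_v(c)$. Otherwise $\Psi_v(c)=c\gamma_v$, and the second choice does so for small $\epsilon$. $\square$
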